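# Optimal Calibration of $p$-Values for the Joint Mediation Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null hypothesis that $J$ mediators jointly carry no effect is a cone with a singular vertex, and classical tests are conservative near that vertex. The adaptive bootstrap of He, Song and Xu gives asymptotically uniform $p$-values at each fixed null point, but not simultaneously over the cone. We ask how close to uniform a $p$-value can be over the whole cone if it must also behave like a measure of evidence, and we determine the optimal rates in $J$. Suppose that the $z$-score of the $p$-value may be at most $K$ times the distance from the estimate to the null set. The smallest calibration error is of constant order for $K<\sqrt2$, of order $J^{-1/2}$ for $K=\sqrt2$, and exponentially small in $J$ for $K>\sqrt2$. In the last regime, monotonicity has a polynomial price for tests based on the product of coefficients. The optimal error is of order $J^{-1}$ if replicating the data may never raise the $p$-value. It is of order $J^{-1/2}$ if strengthening either link may never raise it. Closed-form modifications of Sobel's test attain both polynomial rates.

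**Keywords:** Composite hypothesis, Joint mediation effect, Monotone test, Nearly similar test

## 1. Introduction

Many studies ask whether an exposure acts on an outcome through a group of intermediate variables, such as a panel of lipids. In a linear structural equation model (SEM) with $J$ mediators, the joint mediation effect is $\alpha_S^\top\beta_M$. The two vectors contain the exposure–mediator and the mediator–outcome coefficients (Huang and Pan, 2016; Hao and Song, 2023). The null set $\{\alpha_S^\top\beta_M=0\}$ is a cone. Near its vertex, the test of Sobel (1982) and the likelihood ratio test reject far less often than their nominal level.

He, Song and Xu (2024) took uniformly distributed $p$-values as their goal. Their adaptive bootstrap uses a pretest to recognize the vertex, and it achieves the goal asymptotically at every fixed null point, for every $J$. This calibration is not uniform over the null set (Remark 1).

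For one mediator, calibration over the whole null set is known to conflict with other desirable properties. Exactly and nearly similar tests were constructed by van Garderen and van Giersbergen (2020), Miles and Chambaz (2021), and Hillier et al. (2024). Miles and Chambaz showed that an exactly similar test must reject arbitrarily close to the null set, a behavior criticized by Perlman and Wu (1999). Van Garderen and van Giersbergen (2022) showed that the conservative likelihood ratio test is the best invariant test that is monotone in both $t$-statistics. Bei and Navjeevan (2026) give further impossibility results at points where a gradient vanishes.

In this paper we measure the conflict as a function of $J$. A *margin* $K$, defined in Section 2, limits how close to the null set a test may reject. The table gives the smallest possible worst-case difference between the null rejection probability and the nominal level.

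| Requirement on the $p$-value | $1\le K<\sqrt2$ | $K=\sqrt2$ | $K>\sqrt2$ |
|---|---|---|---|
| Margin only | constant | $J^{-1/2}$ | $e^{-\Theta(J)}$ |
| Also of product form and monotone in the sample size | constant | $J^{-1/2}$ | $J^{-1}$ |
| Also of product form and monotone in each link | constant | $J^{-1/2}$ | $J^{-1/2}$ |

Every entry has matching upper and lower bounds. We know of no earlier optimal rates for this problem.

Our constructions start from the unbiased variance estimator of Goodman (1960). Corrections of this kind are known to restore normality in growing dimension; see Liao and Shi (2020). Refining a critical value through a functional equation goes back to Welch (1947), and Pfanzagl (1974) studied higher-order similarity in the Behrens–Fisher problem. Wijsman (1958) and Linnik (1968) used Laplace transforms to study similar tests. To obtain exponential accuracy, we solve a truncated Welch-type equation exactly in a Banach algebra of Laplace transforms.

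Section 2 formulates the problem, Section 3 constructs the $p$-values, and Section 4 states their optimality. Section 5 treats the SEM with estimated covariances, and Section 6 concludes. All proofs are in the Supplementary Material.

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. For a level $\omega$, let $z=z_\omega=\Phi^{-1}(1-\omega/2)$. The positive constants $c,C$ may change from line to line. We write $x_J\asymp y_J$ if $c\le x_J/y_J\le C$ for all large $J$.

## 2. Calibration under the Composite Null

*Model.* Consider $n$ i.i.d. observations from
$$
M=\alpha_SS+\alpha_X^\top X+\epsilon_M,\qquad Y=\beta_M^\top M+\tau_SS+\beta_X^\top X+\epsilon_Y, \tag{1}
$$
where $M\in\mathbb R^J$ and $J\ge2$. We assume that $(S,X)$, $\epsilon_M$ and $\epsilon_Y$ are independent, with finite nonsingular second moment matrices, and that the errors have mean zero. Let $\hat\Sigma$ and $\hat\sigma_Y^2$ be the least squares estimates of the error covariances. Let $\hat V_S$ be the residual variance of $S$ given $X$. All three use the divisor $n$. The standardized coefficient estimates are
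$$
Z_{1,n}=(n\hat V_S)^{1/2}\hat\Sigma^{-1/2}\hat\alpha_S,\qquad Z_{2,n}=n^{1/2}\hat\Sigma^{1/2}\hat\beta_M/\hat\sigma_Y .
$$

We work in their limit experiment, and justify this in Section 5:
$$
Z_1\sim\mathcal N(a,I_J),\quad Z_2\sim\mathcal N(b,I_J)\ \text{ independently},\qquad H_0:a^\top b=0. \tag{2}
$$
The *calibration error* of a $[0,1]$-valued statistic $p$ at level $\omega$ is
$$
\Delta_J(p,\omega)=\sup_{a^\top b=0}\big|\Pr\nolimits_{a,b}(p\le\omega)-\omega\big| .
$$

*Existing Tests.* Put
$$
A=|Z_1|^2,\qquad B=|Z_2|^2,\qquad N=A+B,\qquad P=Z_1^\top Z_2 .
$$
The distance from $(Z_1,Z_2)$ to the null set is $d=\tfrac12\big||Z_1+Z_2|-|Z_1-Z_2|\big|$. It satisfies
$$
d^2(N-d^2)=P^2,\qquad d^2\le \frac N2,\qquad \frac{|P|}{\sqrt N}\le d\le\frac{|P|}{\sqrt{\max(A,B)}} . \tag{3}
$$
The last bound follows by projecting one vector onto the orthogonal complement of the other.

Sobel's $p$-value is $2\Phi(-|P|/\sqrt N)$, and the likelihood ratio $p$-value is $2\Phi(-d)$. At the vertex, both statistics converge to $|\mathcal N(0,1/2)|$ as $J\to\infty$. A nominal level of $0.05$ then gives a rejection probability of about $0.0056$.

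**Remark 1.** The adaptive bootstrap errs in the opposite direction. Take the null sequence $\alpha_S=0$, $\beta_M=b_\beta/\sqrt n$. The pretest selects the vertex with probability tending to one. By the local limit theory of He et al. (2024), in their notation, the test compares a statistic with limit $b_\beta^\top\vec Z_S+\vec Z_S^\top\vec Z_M$ to the quantiles of $\vec Z_S^\top\vec Z_M$. The limiting rejection probability tends to one as $|b_\beta|\to\infty$. This is compatible with their pointwise results and is typical of consistent pretests (Leeb and Pötscher, 2005).

*Requirements on a $p$-Value.* An independent uniform draw has no calibration error, so some restriction is needed. We consider three.

**Condition 1 (Margin $K\ge1$).** $p\ge2\Phi(-Kd)$.

**Condition 2 (Product form).** $p$ is a function of $(A,B,|P|)$ that is nonincreasing in $|P|$.

**Condition 3 (Monotonicity).**

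- (R) $p(sZ_1,sZ_2)\le p(Z_1,Z_2)$ for all $s\ge1$.
- (L) $p(sZ_1,tZ_2)\le p(Z_1,Z_2)$ for all $s,t\ge1$.

Under Condition 1, the test never rejects when the estimate is less than $z/K$ standard errors from the null set. Under Condition 2, it compares the product of coefficients with a critical value that may depend in any way on the strengths of the two links.

Condition 3(R) is monotonicity along rays. It says that the same estimates from a larger sample are at least as significant, since replicating the data $k$ times multiplies $(Z_{1,n},Z_{2,n})$ by $\sqrt k$. Condition 3(L) asks the same of each link separately.

Let $\mathcal P(K)$ be the class of $p$-values satisfying Condition 1. Let $\mathcal P^R(K)$ and $\mathcal P^L(K)$ be the subclasses that also satisfy Condition 2 and, respectively, Condition 3(R) or 3(L). Then $\mathcal P^L(K)\subset\mathcal P^R(K)\subset\mathcal P(K)$. The Sobel and likelihood ratio $p$-values belong to $\mathcal P^L(1)$.

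## 3. Calibrated Product Tests

*Monotone Tests.* The variance of $P$ is $\sigma^2=J+|a|^2+|b|^2$. Sobel's denominator $N$ has mean $\sigma^2+J$. Goodman's unbiased estimator $N-J$ removes the excess, but it can be negative, and the resulting test is not monotone. We use instead
$$
V_L=N-\min(A,B,J),\qquad V_R=\max\Big\{N-J+\frac{(2J-N)_+^2}{4J},\ \frac N{K^2}\Big\},
$$
and set $p_L=2\Phi(-|P|/\sqrt{V_L})$ and $p_R=2\Phi(-|P|/\sqrt{V_R})$.

**Theorem 1 (Monotone Calibration).**

(i) *We have $p_L\in\mathcal P^L(\sqrt2)$ and $\sup_\omega\Delta_J(p_L,\omega)\le CJ^{-1/2}$ for an absolute constant $C$.*

(ii) *If $K>\sqrt2$, then $p_R\in\mathcal P^R(K)$ and $\sup_\omega\Delta_J(p_R,\omega)\le C_KJ^{-1}$.*

*An Exponentially Accurate Test.* Let $\xi^2=JP^2/(AB)$, which is $J$ times the squared cosine of the angle between $Z_1$ and $Z_2$. When $b=0$, the ratio $\xi^2/J$ has the $\mathrm{Beta}\{1/2,(J-1)/2\}$ distribution, independently of $(A,B)$. Z. He (2026) uses this fact to test whether one whole coefficient vector vanishes. Write $G(r)=\Pr(\xi^2>r)$ for this distribution.

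A test that rejects when $P^2\ge C(N)$ would be exactly similar if
$$
\mathrm E\,G\Big\{\frac{J\,C(A+B)}{AB}\Big\}=\omega\quad\text{for every fixed }A>0,\qquad B\sim\chi^2_J. \tag{4}
$$
We solve (4) exactly for $A\ge(1-\delta)J$, after conditioning on $|B/J-1|\le\delta$. The excluded events have exponentially small probability under every null.

**Theorem 2 (Exponential Calibration).** *Let $K>\sqrt2$. There are an absolute constant $c>0$ and an integer $J_0(K)$ with the following property. For $J\ge J_0(K)$ and $1\le\Lambda\le J^{1/3}$, there is a $p$-value $p_E$ satisfying Conditions 1 and 2 such that*
$$
\sup_{\omega\ge G(\Lambda)}\Delta_J(p_E,\omega)\le3\exp\big\{-cJ\min(K^2-2,\ \Lambda^{-1})^2\big\}.
$$
*Its test at level $\omega\in(0,1)$ rejects when $P^2\ge C_\omega(N)$. Here $C_\omega$ is continuous and nondecreasing, and $C_\omega(N)/N$ has a finite positive limit as $N\to\infty$. The choice $\Lambda=J^{1/3}$ gives*
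$$
\sup_{0<\omega\le1}\Delta_J(p_E,\omega)\le5\exp(-cJ^{1/3}).
$$

For fixed $\Lambda$, we have $G(\Lambda)\to2\Phi(-\sqrt\Lambda)$. A single $p$-value is therefore exponentially accurate at all levels above any prescribed positive level.

## 4. Optimality of the Rates

Fix $\omega\in(0,1)$. Let $D_J(K)$, $D_J^R(K)$ and $D^L_J(K)$ be the infima of $\Delta_J(p,\omega)$ over $\mathcal P(K)$, $\mathcal P^R(K)$ and $\mathcal P^L(K)$.

**Theorem 3 (Phase Transition in the Margin).**

(i) *If $1\le K<\sqrt2$, all three infima converge to $\omega-2\Phi(-\sqrt2z/K)>0$.*

(ii) *If $K=\sqrt2$, all three are of exact order $J^{-1/2}$.*

(iii) *For each $K_0>\sqrt2$ there are $c,C>0$, depending only on $(\omega,K_0)$, such that for every $K\in(\sqrt2,K_0]$ and all sufficiently large $J$,*
$$
\exp\{-C(K^2-2)^2J\}\le D_J(K)\le\exp\{-c(K^2-2)^2J\}.
$$

The lower bounds on $D_J(K)$ use neither invariance nor monotonicity. They also hold for randomized $p$-values.

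**Theorem 4 (Price of Monotonicity).** *For every fixed $K>\sqrt2$,*
$$
D_J^R(K)\asymp J^{-1},\qquad D_J^L(K)\asymp J^{-1/2}.
$$

**Remark 2.** The rate $J^{-1}$ has a geometric explanation. Along a ray, Goodman's statistic $P^2/(N-J)$ is proportional to $N^2/(N-J)$. This function has its minimum at $N=2J$, which is exactly the mean of $N$ at the vertex. A monotone test must flatten it on a window of width $\sqrt J$, at a relative cost of order $J^{-1}$. The proof shows that no adjustment elsewhere can remove this cost.

## 5. Extension to the Structural Equation Model

The next result allows non-Gaussian errors and estimated covariances.

**Proposition 5 (Uniform Transfer).** *Fix $J\ge2$ and the distributions of $(S,X)$, $\epsilon_M$ and $\epsilon_Y$ in (1). Suppose that $\{p\le\omega\}=\{P^2\ge C(A,B)\}$, where $C$ is continuous and $C(A,B)/N$ has a finite positive limit as $N\to\infty$. Then*
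$$
\lim_{n\to\infty}\ \sup_{\alpha_S^\top\beta_M=0}\big|\Pr\{p(Z_{1,n},Z_{2,n})\le\omega\}-\omega\big|=\Delta_J(p,\omega).
$$

The proposition applies to $p_L$, $p_R$ and $p_E$. By Remark 1, the corresponding worst-case error of the adaptive bootstrap is asymptotically at least $1-\omega$, for every $J$.

## 6. Discussion

The conflict between calibration and sensible behavior weakens as the number of mediators grows. Keeping the rejection region away from the null set costs exponentially little once $K>\sqrt2$. Monotonicity remains polynomially expensive. In particular, a product test with a fixed margin and error $o(J^{-1})$ must sometimes lose significance when the same estimates come from a larger sample.

The results have three limitations. First, apart from Theorem 3(i), we identify orders of magnitude and not leading constants. We make no claim that $p_E$ outperforms $p_R$ at moderate $J$. Second, when the supremum is also taken over all levels, the optimal error for $K>\sqrt2$ under Condition 1 alone is located only between $e^{-CJ}$ and $e^{-cJ^{1/3}}$. Third, Proposition 5 lets $n$ grow with $J$ fixed. When $J$ is comparable to $n$, the estimation of the mediator covariance needs a separate analysis.

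---

# Supplementary Material

We may assume throughout that $J\ge64$. The error bounds of Theorem 1 extend to smaller $J$ by enlarging the constants.

## A. Preliminaries for the Proofs

Put $Z_\pm=(Z_1\pm Z_2)/\sqrt2$. These vectors are independent with identity covariance, and $|Z_\pm|^2=N/2\pm P$. The null hypothesis says that their means have equal length. Separate rotations of $Z_+$ and $Z_-$ therefore preserve $H_0$, and the null law of $(P,N)$ depends only on $|a|^2+|b|^2$. For a test based on $(P,N)$, it suffices to consider $b=0$.

We have
$$
G'(r)=-c_Jr^{-1/2}(1-r/J)_+^{(J-3)/2},\qquad c_J\to(2\pi)^{-1/2}. \tag{5}
$$
Thus $rG'(r)$ and $r^2G''(r)$ are bounded uniformly in $(r,J)$. Also $\mathrm E\xi^2=1$ when $b=0$, and the spherical cap bound gives $G(r)\le2e^{-r/2}$. Define $\zeta_\omega$ by $G(\zeta_\omega)=\omega$, and put $\eta=B/J-1$.

**Lemma A1.** *For fixed $\omega$, $\zeta_\omega\to z_\omega^2$. Moreover, $z_\omega^2\le\{1+o(1)\}\zeta_\omega$ uniformly over $G(J^{1/3})\le\omega<1$.*

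*Proof.* By (5), the ratio of the density of $|\xi|$ to the half-normal density tends to one uniformly on $\{t:t^2\le2J^{1/3}\}$. This gives the first claim. For $\zeta_\omega\le1$ it gives $2\Phi(z_\omega)-1=\{1+o(1)\}\{2\Phi(\sqrt{\zeta_\omega})-1\}$, so $z_\omega^2/\zeta_\omega\to1$ uniformly. For $1\le\zeta_\omega\le J^{1/3}$ it gives $\Phi(-z_\omega)\ge\{1-o(1)\}\Phi(-\sqrt{\zeta_\omega})$. The normal hazard rate is bounded below on $[0,\infty)$, so $z_\omega\le\sqrt{\zeta_\omega}+o(1)$. ∎

**Lemma A2.** *Let $Z_2\sim\mathcal N(0,I_J)$ be independent of $Z_1\neq0$. Let $V=V(A,B)\ge0$ and $v=V/A-1$. Then, uniformly in $\omega$,*
$$
\big|\Pr(P^2\ge z^2V)-\omega-z^2G'(z^2)\,\mathrm Ev\big|\le C(\mathrm Ev^2+J^{-1}).
$$

*Proof.* Conditioning on $(A,B)$ gives $\Pr(P^2\ge z^2V)=\mathrm E\,G\{z^2(1+v)/(1+\eta)\}$. Since $P/\sqrt A$ is standard normal, $\omega=\mathrm E\,G\{z^2/(1+\eta)\}$. Consider the function
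$$
G\Big(z^2\frac{1+v}{1+\eta}\Big)-G\Big(\frac{z^2}{1+\eta}\Big)-z^2G'(z^2)v .
$$
It vanishes with its gradient at $(v,\eta)=(0,0)$. Its second derivatives are uniformly bounded on $[-1/2,1/2]^2$, and elsewhere its absolute value is at most $1+C|v|$. It is therefore bounded in absolute value by $C(v^2+\eta^2)$. Finally, $\mathrm E\eta^2=2/J$. ∎

For $0\le s<1$, let $Q_s$ be a centered Gaussian law with independent coordinates, of which $k\le J$ have variance $(1-s)^{-1}$ and the others have variance one. If $W$ is the sum of squares of those $k$ coordinates, then
$$
L_s=dQ_s/dQ_0=(1-s)^{k/2}e^{sW/2}.
$$
We write $Q_sf$ for the expectation of $f$. Unless stated otherwise, the $k$ coordinates are all those of $Z_1$. Then $Q_s$ is a mixture of null laws with $b=0$.

**Lemma A3.** *For $s=J^{-1/2}$ and $f\ge0$, we have $(Q_sf)^2\le e\,(Q_0f)(Q_{2s}f)$.*

*Proof.* We have $L_s^2=\{1+s^2/(1-2s)\}^{k/2}L_{2s}\le eL_{2s}$. Apply the Cauchy–Schwarz inequality to $Q_0(fL_s)$. ∎

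## B. Proof of Theorem 1

*Part (i).* Since $V_L\ge N/2$, (3) gives the margin $\sqrt2$. Next, $P^2/V_L=(\xi^2/J)(AB/V_L)$. The factor $AB/V_L$ equals $\min(A,B)$ when $\min(A,B)\le J$, and equals $AB/(A+B-J)$ otherwise. It is continuous and nondecreasing in each argument. Hence $p_L\in\mathcal P^L(\sqrt2)$.

For calibration we combine Stein's method with Gaussian integration by parts, as in Nourdin and Peccati (2012). Put $T=P/\sqrt{V_L}$ and
$$
\partial=\tfrac12(Z_2+b)^\top\nabla_{Z_1}+\tfrac12(Z_1+a)^\top\nabla_{Z_2}.
$$
This vector field has zero divergence. Its inner product with $(Z_1-a,Z_2-b)$ is $P-a^\top b$. Under $H_0$, therefore, $\mathrm E\{Pf(T)\}=\mathrm E\{f'(T)\,\partial T\}$ for bounded Lipschitz $f$.

The Stein equation $f'(t)-tf(t)=1\{|t|\ge z\}-\omega$ has a solution with $|f|\le\sqrt{\pi/2}$ and $|f'|\le2$. It follows that
$$
|\Pr(|T|\ge z)-\omega|\le2\,\mathrm E|1-\partial T/\sigma|+\sqrt{\pi/2}\;\mathrm E|T-P/\sigma|. \tag{6}
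$$
Direct calculation gives
$$
\partial P=\tfrac12(N+a^\top Z_1+b^\top Z_2),\qquad\partial A=P+b^\top Z_1,\qquad\partial B=P+a^\top Z_2,
$$
$$
V_L-\sigma^2=N-\mathrm EN+\{J-\min(A,B)\}_+,\qquad|\partial V_L|\le|\partial A|+|\partial B|.
$$
Both $A$ and $B$ are stochastically at least $\chi^2_J$. Hence each of $P$, $\partial P-\sigma^2$, $V_L-\sigma^2$ and $\partial V_L$ has $L^8$ norm at most $C\sigma$. The Poisson mixture representation of $N$ shows that $\sigma^2/V_L\le2\sigma^2/N$ is bounded in $L^8$. Since
$$
\partial T=\frac{\partial P}{\sqrt{V_L}}-\frac{P\,\partial V_L}{2V_L^{3/2}},
$$
Hölder's inequality bounds (6) by $C/\sigma\le CJ^{-1/2}$.

*Part (ii).* The margin follows from $V_R\ge N/K^2$. The first entry in the definition of $V_R$ equals $N^2/(4J)$ for $N\le2J$ and $N-J$ for $N\ge2J$. Thus $N^2/V_R$ is nondecreasing. Since $P/N$ is constant along rays, $p_R\in\mathcal P^R(K)$.

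The entry $N/K^2$ is the larger one only when $N<4J/K^2<2J$. Hence
$$
V_R=N-J+R,\qquad0\le R\le C_K(2J-N)_+^2/J,
$$
and $R$ is bounded in $L^4$. Take $b=0$ and apply Lemma A2 with $v=(B-J)/A+R/A$. The first term has mean zero by independence, and $J/A$ is bounded in $L^4$. Therefore $\mathrm Ev$ and $\mathrm Ev^2$ are $O(J^{-1})$, uniformly in $a$. ∎

## C. Proof of Theorem 2

Put $\kappa=K^2-2$ and $\delta=c_1\min(\kappa,\Lambda^{-1})$, where $c_1$ is a sufficiently small absolute constant. In Steps 1 and 2, $\eta$ has the law of $\chi_J^2/J-1$ conditioned to lie in $[-\delta,\delta]$.

*Step 1: an algebra of Laplace transforms.* Let $\mathcal A$ consist of the functions
$$
f(y)=\int_{[0,\infty)}e^{-sy}\nu(ds),\quad y\ge\tfrac12,\qquad\text{with }\ \|f\|=\int e^{-s/2}|\nu|(ds)<\infty,
$$
where $\nu$ is complex. Products of functions correspond to convolutions of measures, so $\mathcal A$ is a Banach algebra. We have $|f(y)|\le\|f\|$, $\|1\|=1$, $\|1/y\|=2$ and $f(\infty)=\nu(\{0\})$.

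For $j\ge0$, let $\mathcal T_j$ multiply $\nu(ds)$ by $\mathrm E(\eta^je^{-s\eta})/\mathrm E(e^{-s\eta})$. This ratio is a $j$th moment of a probability law on $[-\delta,\delta]$. Together with Fubini's theorem, this gives
$$
\|\mathcal T_j\|\le\delta^j,\qquad\mathrm E\{\eta^jf(x+\eta)\}=\mathrm E\{(\mathcal T_jf)(x+\eta)\}\quad\text{for }x\ge\tfrac12+\delta. \tag{7}
$$

*Step 2: exact solution of the truncated equation.* Define
$$
H_\zeta(v)=\int_0^v(1+t)^{-1/2}\Big(1-\frac{\zeta t}{J-\zeta}\Big)^{(J-3)/2}dt .
$$
This function is holomorphic for $|\zeta|\le2\Lambda$ and $|v|\le1/(2\Lambda)$. Since $J\ge4\Lambda$, the integrand has modulus at most $\sqrt2e$ there. For real $\zeta>0$ and real $v$ in this range, (5) gives
$$
G\{\zeta(1+v)\}-G(\zeta)=\zeta G'(\zeta)H_\zeta(v). \tag{8}
$$

Let $\rho=1/(10\Lambda)$. On the polydisc $|\eta|,|\gamma|,|u|\le\rho$, expand
$$
H_\zeta\Big(\frac{1+u}{(1-\gamma)(1+\eta)}-1\Big)-u=\sum_{i,j,l\ge0}f_{ijl}(\zeta)\,\eta^i\gamma^ju^l .
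$$
The argument of $H_\zeta$ has modulus at most $4\rho$, so the left side has modulus at most $21\rho$. Cauchy's inequalities give $|f_{ijl}|\le21\rho^{1-i-j-l}$. Also $f_{000}=f_{001}=0$, because $H_\zeta(v)=v+O(v^2)$.

Consider the map on $\mathcal A$ given by
$$
\Psi_\zeta(u)=-\sum_{i,j,l}f_{ijl}(\zeta)\,\mathcal T_{i+j}(y^{-j}u^l).
$$
Suppose that $\delta,\varepsilon\le\rho/4$. On the ball $\|u\|\le\varepsilon$, (7) bounds $\|\Psi_\zeta(u)\|$ by
$$
21\rho\Big\{\frac1{(1-\delta/\rho)(1-2\delta/\rho)(1-\varepsilon/\rho)}-1-\frac\varepsilon\rho\Big\}\le C_0\Big(\delta+\frac{\varepsilon^2}\rho\Big).
$$
The derivative of the left side in $\varepsilon$ bounds the Lipschitz constant of $\Psi_\zeta$, and it is at most $C_0(\delta+\varepsilon)/\rho$. Here $C_0$ is absolute.

Take $\varepsilon=2C_0\delta$. For $c_1$ small, $\Psi_\zeta$ is a contraction of the ball, uniformly in $\zeta$. Its iterates from zero converge uniformly to a fixed point $u_\zeta$. This fixed point is holomorphic in $|\zeta|<2\Lambda$ and real for real $\zeta$.

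Evaluate $u_\zeta=\Psi_\zeta(u_\zeta)$ at $y=x+\eta$, take expectations, and use (7). With $\gamma=\eta/y$, so that $1-\gamma=x/y$, the result is
$$
\mathrm E\,H_\zeta\Big(\frac{y\{1+u_\zeta(y)\}}{x(1+\eta)}-1\Big)=0 .
$$
By (8),
$$
\mathrm E\,G\Big(\frac{\zeta(x+\eta)\{1+u_\zeta(x+\eta)\}}{x(1+\eta)}\Big)=G(\zeta)\qquad\text{for }0\le\zeta\le\Lambda,\ \ x\ge\tfrac12+\delta. \tag{9}
$$

*Step 3: the $p$-value.* Cauchy's inequality gives $|\zeta\,\partial_\zeta u_\zeta(y)|\le\varepsilon$ for $0\le\zeta\le\Lambda$. The Laplace representation gives $|y\,\partial_yu_\zeta(y)|\le3\varepsilon/e$ for $y\ge3/4$. Thus $\zeta y\{1+u_\zeta(y)\}$ is increasing in both $\zeta$ and $y$ on these ranges.

Put $\bar y=\max(N/J-1,\,3/4)$ and $\omega_0=G(\Lambda)$. Define
$$
C_\omega(N)=\max\big[\,\zeta_\omega J\bar y\{1+u_{\zeta_\omega}(\bar y)\},\ z_\omega^2N/K^2\,\big],\qquad\omega_0\le\omega\le1,
$$
and $C_\omega=C_{\omega_0}z_\omega^2/z_{\omega_0}^2$ for $\omega<\omega_0$. As $\omega$ increases from $0$ to $1$, $C_\omega(N)$ decreases continuously and strictly from $\infty$ to $0$. Let $p_E$ be the level at which it equals $P^2$. Condition 2 and the stated properties of $C_\omega$ follow. Condition 1 follows from $C_\omega\ge z_\omega^2N/K^2$ and (3).

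*Step 4: calibration.* We may take $b=0$. Let
$$
\mathcal E=\{A\ge(1-\delta)J,\ |B/J-1|\le\delta\}.
$$
Chi-square tail bounds give $\Pr(\mathcal E^c)\le3e^{-J\delta^2/8}$ for every $a$.

On $\mathcal E$ we have $\bar y=N/J-1\ge1-2\delta$. By Lemma A1, the ratio of the first entry of $C_\omega$ to the second is then at least
$$
(1+\kappa/2)(1-2\delta)(1-\varepsilon)\{1-o(1)\},
$$
uniformly in $\omega_0\le\omega<1$. Choose $c_1$ so that $2\delta+\varepsilon\le\min(\kappa,1)/8$. The ratio then exceeds one for $J\ge J_0(K)$.

The variables $\xi^2$, $A$ and $B$ are independent. Equation (9) with $x=A/J$ therefore gives
$$
\Pr(p_E\le\omega\mid A,\mathcal E)=\omega\qquad\text{for }\omega\ge\omega_0 .
$$
Hence $\Delta_J(p_E,\omega)\le3e^{-J\delta^2/8}$ for $\omega\ge\omega_0$. For $\omega<\omega_0$, the error is at most $\omega_0+\Delta_J(p_E,\omega_0)$, and $\omega_0\le2e^{-\Lambda/2}$. Taking $\Lambda=J^{1/3}$ proves the last assertion. ∎

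## D. Proof of Theorem 3

In this section and the next, $\varphi=1\{p\le\omega\}$ and $\Delta=\Delta_J(p,\omega)$. By (3), $d^2=(P^2/N)\{1+o_p(1)\}$ whenever $P^2/N=O_p(1)$ and $N\to\infty$ in probability.

*Part (i).* Condition 1 gives $\varphi\le1\{d\ge z/K\}$. At the vertex $d$ converges in law to $|\mathcal N(0,1/2)|$, which proves the lower bound.

For the upper bound, replace $V_L$ by $\max(V_L,N/K^2)$. The resulting $p$-value belongs to $\mathcal P^L(K)$. Along any sequence of nulls, Section B shows that $P/\sigma$ converges in law to $\mathcal N(0,1)$, and that $V_L/\sigma^2$ and $N/(\sigma^2+J)$ tend to one in probability. The rejection probability is therefore
$$
2\Phi\Big[-z\max\{1,\ (1+J/\sigma^2)/K^2\}^{1/2}\Big]+o(1).
$$
Since $\sigma^2\ge J$, the main term lies between $2\Phi(-\sqrt2z/K)$ and $\omega$.

*Part (ii).* The upper bound is Theorem 1(i). For the lower bound, put $t=z/\sqrt2$ and $\varphi^*=1\{d\ge t\}$, so that $\varphi\le\varphi^*$. By (3), $\varphi^*=1\{P^2\ge z^2V\}$ with $V=\max(N-t^2,t^2)/2$, except on the exponentially unlikely event $N<2t^2$.

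Here $v=(B-A)/(2A)+O(1/A)$. Under $Q_s$ with $0\le s\le2J^{-1/2}$, we have $\mathrm Ev=-s/2+O(J^{-1})$ and $\mathrm Ev^2=O(J^{-1})$. Lemma A2 gives
$$
Q_s(\varphi^*-\varphi)=\gamma_Js+O(\Delta+J^{-1}),\qquad\gamma_J\to z\Phi'(z)/2>0 .
$$
Suppose that $\sqrt J\Delta\to0$ along a sequence. Lemma A3 with $f=\varphi^*-\varphi$ then gives $\gamma_J^2/J=o(1/J)$, a contradiction.

*Part (iii).* For the upper bound, apply Theorem 2 with $\Lambda=z^2+1$.

For the lower bound, let $F(\theta)$ be the rejection probability when $Z_1\sim\mathcal N(0,\theta^{-1}I_J)$ and $Z_2\sim\mathcal N(0,I_J)$. For $0<\theta\le1$ this law is a mixture of nulls, so $|F(\theta)-\omega|\le\Delta$. The Gaussian integral extends holomorphically to $\operatorname{Re}\theta>0$, where
$$
|F(\theta)-\omega|\le(|\theta|/\operatorname{Re}\theta)^{J/2}.
$$

Let $\kappa=K^2-2$ and $\theta_1=1+2\kappa$. At $\theta_1$, the distance $d$ converges in law to $|\mathcal N(0,1)|/\sqrt{1+\theta_1}$. Since $1+\theta_1=K^2+\kappa>K^2$, Condition 1 gives $\omega-F(\theta_1)\ge g$ for all large $J$, with $g=g(K,\omega)>0$.

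Put $x_1=\log\theta_1$ and $h=\min(x_1,1)\le2\kappa$. On the strip $|\operatorname{Im}x|\le h$, the function $f(x)=F(e^x)-\omega$ satisfies $|f|\le(\cos h)^{-J/2}\le e^{h^2J/2}$. On the half-line $(-\infty,0]$ it satisfies $|f|\le\Delta$.

We use the two-constants theorem (Ransford, 1995). If a holomorphic function is bounded by $M$ on a domain and by $m\le M$ on part of its boundary, then its modulus at $x$ is at most $m^\vartheta M^{1-\vartheta}$, where $\vartheta$ is the harmonic measure of that part at $x$. Apply this to the strip slit along $(-\infty,0]$. The harmonic measure of the slit at $x_1$ is a positive continuous function of $x_1/h$, and this ratio lies in a compact interval determined by $K_0$. Hence $\vartheta\ge\vartheta_0(K_0)>0$, and
$$
g\le\Delta^{\vartheta_0}e^{2\kappa^2J}.
$$
For large $J$ this gives $\Delta\ge\exp(-3\kappa^2J/\vartheta_0)$. ∎

## E. Proof of Theorem 4

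The upper bounds follow from Theorem 1. Under Condition 2, let $r(A,B)\in[0,\infty]$ be the infimum of the values of $\xi^2$ at which the test rejects. Then $\varphi=1\{\xi^2>r(A,B)\}$ almost everywhere.

### E.1. Lower Bound under Condition 3(L)

Suppose that $\sqrt J\Delta\to0$ along a sequence of $p$-values in $\mathcal P^L(K)$. The function $r$ is nonincreasing in each argument. Put $r_1(A)=r(A,\infty)$, $r_2(B)=r(\infty,B)$ and $g_i=G\circ r_i$. Both $g_i$ are nondecreasing.

Let $Z_{11}$ be the first coordinate of $Z_1$, and define
$$
\psi_1=1\{JZ_{11}^2/A>r_1(A)\},\qquad\psi_0=1\{JZ_{11}^2/A>\zeta_\omega\}.
$$
Take $b=te_1$ and let $t\to\infty$. Dominated convergence gives
$$
|\mathrm E_a\psi_1-\omega|\le\Delta\qquad\text{for every }a\perp e_1. \tag{10}
$$

Now let $A$ and $B$ be independent $\chi^2_J$ variables. By (10), $|\mathrm Eg_1(A)-\omega|\le\Delta$, and the same holds for $g_2(B)$. Calibration at the vertex gives
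$$
\omega-\Delta\le\mathrm E\,G\{r(A,B)\}\le\mathrm E\min\{g_1(A),g_2(B)\}.
$$
Hence $\mathrm E|g_1(A)-g_2(B)|\le4\Delta$. Jensen's inequality in $B$ yields
$$
\mathrm E|g_1(A)-\omega|\le5\Delta. \tag{11}
$$

Let $Q_s$ inflate only the last $J-1$ coordinates of $Z_1$. By (10), $|Q_s\psi_1-\omega|\le\Delta$. The test $\psi_0$ is a two-sided $t$-test with $J-1$ degrees of freedom, and $Q_s$ multiplies its statistic by $\sqrt{1-s}$. Therefore
$$
Q_s\psi_0=\omega-\{\gamma+o(1)\}s\quad\text{for }0\le s\le2J^{-1/2},\qquad\gamma=z\Phi'(z)>0.
$$

Set $s=J^{-1/2}$ and $f^\pm=(\psi_1-\psi_0)_\pm$. Under $Q_0$, the conditional mean of $f^\pm$ given $A$ is $\{g_1(A)-\omega\}_\pm$. By (11), $Q_0f^\pm\le5\Delta$.

We have $L_{2s}\le(1-2s)^{(J-1)/2}e^{sA}$. This bound increases in $A$ and has mean $(1-2s)^{-1/2}\le2$, while $\{g_1(A)-\omega\}_-$ is nonincreasing. Chebyshev's association inequality gives $Q_{2s}f^-\le10\Delta$. Consequently,
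$$
Q_0f^+=o(s),\qquad Q_sf^+\ge\{\gamma-o(1)\}s,\qquad Q_{2s}f^+\le\{2\gamma+o(1)\}s .
$$
These three relations contradict Lemma A3. ∎

### E.2. Lower Bound under Condition 3(R)

Suppose that $J\Delta\to0$ along a sequence of $p$-values in $\mathcal P^R(K)$. In this proof, $\mathrm E$ denotes expectation under $Q_0$.

Let $w=2P/N$, and let $D$ be the cosine of the angle between $Z_+$ and $Z_-$. Under $Q_0$, the variables $N$, $w$ and $D$ are independent, and
$$
A=\tfrac12N\big(1+\sqrt{1-w^2}\,D\big).
$$
Put $\bar\varphi=\mathrm E(\varphi\mid N,w)$ and $m(N)=\mathrm E(\varphi\mid N)$. By Condition 3(R), $m$ is nondecreasing. Since $\bar\varphi$ is the average of $\varphi$ over separate rotations of $Z_\pm$, we have $|Q_s\bar\varphi-\omega|\le\Delta$.

For fixed $\mu>0$, write
$$
s=\frac\mu{\sqrt J},\qquad\tau=\frac{N-2J}{2\sqrt J},\qquad\ell_\mu=e^{\mu\tau/2-\mu^2/8},\qquad R(\mu)=Q_sm-Q_0m .
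$$

*Step 1: expansion of $R$.* We claim that
$$
JR(\mu)=\frac{\mu^2}8k_J(\mu)+o(1),\qquad k_J(\mu)=\mathrm E\{(\varphi-m)\,Jw^2\,\ell_\mu\}. \tag{12}
$$
Let $A^\circ=N(1+D)/2$ and $L^\circ=(1-s)^{J/2}e^{sA^\circ/2}$. Since $L^\circ$ depends only on $(N,D)$, we have $\mathrm E\{(\bar\varphi-m)L^\circ\}=0$. Hence
$$
R(\mu)=-\mathrm E\{(\bar\varphi-m)(L_s-L^\circ)\}+O(\Delta).
$$
With $D'=\sqrt JD$, Taylor expansion gives
$$
J(L_s-L^\circ)=-\frac\mu4\,Jw^2\,\ell_\mu\,D'e^{\mu D'/2-\mu^2/8}+o_p(1). \tag{13}
$$

The remainder in (13) also tends to zero in $L^1$. To see this, note that
$$
J|L_s-L^\circ|\le\tfrac\mu4(L_s+L^\circ)(N/J)\,|D'|\,Jw^2 .
$$
The variables $N/J$, $D'$ and $Jw^2$ have bounded moments of every order. The variable $(1+D)/2$ has the $\mathrm{Beta}\{(J-1)/2,(J-1)/2\}$ law. Splitting $N$ into independent $\chi^2_{2J-2}$ and $\chi^2_2$ parts shows that $A^\circ$ is stochastically at most $\chi^2_{J+1}$. Thus $L^\circ$, like $L_s$, is bounded in $L^4$ for large $J$. The left side and the main term of (13) are then bounded in $L^2$, which gives uniform integrability.

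Multiply (13) by $\bar\varphi-m$ and integrate out $D'$. Since $\mathrm E(D'e^{\mu D'/2-\mu^2/8})\to\mu/2$, we obtain (12). As $\mathrm E(Jw^2)\le1$, we also have $|k_J(\mu)|\le1+o(1)$.

*Step 2: $m$ is almost constant.* The law of $N$ under $Q_s$ is the law of $A/(1-s)+B$ under $Q_0$. This variable is always at least $N$. It is at least $(1+s/2)N$ on $\{A\ge B\}$, an event of probability $1/2$ that is independent of $N$. With $h=\log(1+s/2)$, we get
$$
R(\mu)\ge\tfrac12\mathrm E\{m(e^hN)-m(N)\}.
$$

Let $F$ be the distribution function of $\log N$. Its density is log-concave and is at least $c\sqrt J$ at the median. Monotonicity of $F'/F$ and $F'/(1-F)$ then gives $F'\ge c\sqrt JF(1-F)$. Integrating this bound on the derivative of $\log\{F/(1-F)\}$ gives
$$
F(t)-F(t-h)\ge(1-e^{-c\sqrt Jh})F(t)\{1-F(t)\}.
$$
Now integrate against the nonnegative measure $dm(e^t)$, and use $\mathrm E|m-\mathrm Em|\le2\int F(1-F)\,dm(e^t)$. The result is
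$$
R(\mu)\ge c\mu\,\mathrm E|m-\mathrm Em|\qquad\text{for }0<\mu\le1 .
$$
By (12), $\limsup J\,\mathrm E|m-\mathrm Em|\le C\mu$. Since $\mu$ is arbitrary, $\mathrm E|m-\mathrm Em|=o(J^{-1})$.

*Step 3: $k_J(1)\to0$.* Take $s=J^{-1/2}$ and $f^\pm=(m-\mathrm Em)_\pm$. The function $f^-$ is nonincreasing in $N$, so $Q_{2s}f^-\le Q_0f^-=o(J^{-1})$. Hence $Q_{2s}f^+=R(2)+Q_{2s}f^-=O(J^{-1})$. Lemma A3 now gives
$$
0\le R(1)\le Q_sf^+=o(J^{-1}).
$$
By (12), $k_J(1)\to0$.

*Step 4: contradiction.* We have $Jw^2=(4AB/N^2)\xi^2$, so $Jw^2-\xi^2\to0$ in $L^2$. Also $\mathrm E\{(\varphi-m)\ell_1\}=0$, and $\xi^2$ has mean one and is independent of $(A,B)$. Therefore
$$
k_J(1)=\mathrm E\big[\ell_1\,q_J\{r(A,B)\}\big]+o(1),\qquad q_J(r)=\mathrm E\big[(\xi^2-1)1\{\xi^2>r\}\big]\ge0 .
$$
By (5), $q_J(r)\to2\sqrt r\,\Phi'(\sqrt r)>0$ uniformly on compact subsets of $(0,\infty)$.

Condition 1 and (3) imply $r(A,B)\ge Jz^2/(K^2A)$. This exceeds $z^2/(2K^2)$ with probability tending to one. On the other side, $G(r)\le1/r$ gives
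$$
\omega-\Delta\le\mathrm E\,G\{r(A,B)\}\le\Pr\{r(A,B)\le2/\omega\}+\omega/2 .
$$
Thus $r(A,B)$ lies in a fixed compact subset of $(0,\infty)$ with probability at least $\omega/2-o(1)$. Since $\ell_1$ converges in law to a strictly positive variable, $\liminf k_J(1)>0$. This contradicts Step 3. ∎

## F. Proof of Proposition 5

Define $(\tilde a_n,\tilde b_n)$ by replacing $(\hat\alpha_S,\hat\beta_M)$ with $(\alpha_S,\beta_M)$ in $(Z_{1,n},Z_{2,n})$. Define $(a_n,b_n)$ by also replacing $(\hat V_S,\hat\Sigma,\hat\sigma_Y)$ with their population values. The map $(\alpha_S,\beta_M)\mapsto(a_n,b_n)$ is a bijection between the null sets of (1) and (2). Under the null, $\tilde a_n^\top\tilde b_n=0$ exactly.

The least squares estimation errors of $(\alpha_S,\beta_M)$ and the variance estimates do not depend on $(\alpha_S,\beta_M)$. The central limit theorem therefore gives, along any parameter sequence,
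$$
(e_{1,n},e_{2,n})=(Z_{1,n}-\tilde a_n,\ Z_{2,n}-\tilde b_n)\xrightarrow{d}\mathcal N(0,I_{2J}).
$$

Take any sequence of nulls and put $r_n=|(a_n,b_n)|$. After passing to a subsequence, one of two cases holds.

*Case 1: $(a_n,b_n)\to(a,b)$.* Then $(Z_{1,n},Z_{2,n})$ converges in law to (2). The set $\{P^2=C(A,B)\}$ has Lebesgue measure zero. Hence the rejection probability converges to $\Pr_{a,b}(p\le\omega)$.

*Case 2: $r_n\to\infty$ and $(a_n,b_n)/r_n$ converges.* Then $N/r_n^2\to1$ in probability, and
$$
P/r_n=(\tilde b_n^\top e_{1,n}+\tilde a_n^\top e_{2,n}+e_{1,n}^\top e_{2,n})/r_n\xrightarrow{d}\mathcal N(0,1).
$$
The rejection probability converges to $2\Phi(-\sqrt{c_\infty})$, where $c_\infty=\lim C(A,B)/N$.

In each case, the rejection probability in (2) at $(a_n,b_n)$ has the same limit. The difference between the two rejection probabilities thus tends to zero uniformly over the null set, which proves the proposition. ∎
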